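# Stochastic Progressive Hedging with Finite-State Block Sampling: Small Dual Steps Guarantee Convergence Exactly for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract** The stochastic *progressive hedging algorithm* (PHA) of Mu and Yang solves the subproblems of a sampled set of scenarios at each iteration. It has an ergodic $O(1/T)$ rate when the samples are uniform and independent. We study how much dependence it tolerates. We consider all rules that select one block of a fixed partition of the scenarios as a function of an irreducible finite Markov chain, which may be hidden. Periodic schedules and random reshuffling of the blocks are examples. Suppose that the selected blocks themselves form a Markov chain. Then the algorithm converges, with ergodic rate $O(1/T)$, on every convex multistage problem with a KKT point, provided that the ratio of the dual step to the penalty parameter is below a threshold depending only on the chain. For every other rule and every sufficiently small ratio, we construct a smooth, strongly convex three-stage problem on which the expected ergodic error grows exponentially along a subsequence. For such a rule, at most finitely many ratios give convergence in mean on all convex problems with a KKT point.

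**Keywords** Progressive hedging algorithm, stochastic programming, dependent sampling, Markov chain, counterexample.

**AMS 2010 subject classifications** 60J10, 65K05, 90C15, 90C25

## 1. Introduction

In multistage stochastic programming (SP), each decision may use only the information revealed before it is taken. The *progressive hedging algorithm* (PHA) of Rockafellar and Wets [13] relaxes this requirement with multipliers and solves one subproblem per scenario at every iteration. When scenarios are numerous, it is attractive to solve only some of these subproblems, and a rule for selecting them is then needed.

We first recall the model. There are $N$ stages and $m$ scenarios $i\in[m]=\{1,\dots,m\}$, with probabilities $p_i>0$. At stage $s$, the scenarios are partitioned into *bundles* that cannot yet be distinguished. The first partition is trivial, and each partition refines the preceding one. A policy is a vector $\mathbf y=(y_1,\dots,y_m)$, where $y_i=(y_{i1},\dots,y_{iN})\in\Re^n$ lists the decisions in scenario $i$. We use the inner product $\langle\mathbf x,\mathbf y\rangle=\sum_ip_i\,x_i\cdot y_i$ and its norm $\|\cdot\|$.

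The nonanticipativity subspace $\mathcal N$ consists of the policies whose stage-$s$ decisions are constant on each stage-$s$ bundle. The projection $P$ onto $\mathcal N$ is given by $(P\mathbf y)_{is}=\sum_jP^{(s)}_{ij}y_{js}$, where $P^{(s)}_{ij}$ is the conditional probability of $j$ given the stage-$s$ bundle of $i$. We put $Q=I-P$ and $Q^{(s)}=I-P^{(s)}$. The problem is

$$\min\Big\{\tilde g(\mathbf y)=\sum_{i=1}^m p_ig_i(y_i)\ \Big|\ \mathbf y\in\mathcal N\Big\},\tag{1.1}$$

where each $g_i$ is proper, closed and convex, and includes the constraints of scenario $i$.

Mu and Yang [12] update a fraction $\theta$ of the scenarios at each iteration, sampled uniformly and independently of the past. With penalty parameter $\beta$ and dual step $\rho=\theta\beta$, they prove an ergodic rate $O(1/(1+\theta T))$ in expectation. Their step does not depend on the costs, the probabilities or the scenario tree.

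We ask how far the sampling assumption can be weakened while a problem-independent step is retained. For finite-state rules on a fixed partition of the scenarios, we show that *all sufficiently small dual steps work for all convex problems with a KKT point if and only if the selected blocks form a Markov chain*. Thus the next sample may depend on the present one, but any further dependence on earlier samples permits divergence.

Section 2 describes the algorithm, the sampling rules and earlier work. Convergence under Markov sampling is proved in Section 3. The divergent examples are constructed in Section 4, and Section 5 contains some closing comments.

## 2. Stochastic PHA with dependent sampling

The following is the iteration of [12], with the samples and the dual step left free.

**Algorithm 1** (Stochastic PHA for SP (1.1)). *Take $\beta,\rho>0$, $\mathbf y^0\in\operatorname{dom}\tilde g$, $\mathbf x^0=P\mathbf y^0$ and $\mathbf w^0\in\mathcal N^\perp$. For $k=0,1,\dots$, select $S_k\subseteq[m]$ and compute*

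$$y_i^{k+1}=\begin{cases}\arg\min_{y}\ g_i(y)+w_i^k\cdot y+\frac\beta2|y-x_i^k|^2,& i\in S_k,\\ y_i^k,& i\notin S_k,\end{cases}\tag{2.1a}$$

$$\mathbf x^{k+1}=P\mathbf y^{k+1},\qquad \mathbf w^{k+1}=\mathbf w^k+\rho\,(\mathbf y^{k+1}-\mathbf x^{k+1}).\tag{2.1b}$$

We make the following assumption throughout.

**Assumption 2.** *There is a stationary irreducible Markov chain $(\sigma_k)$ on a finite set $\Sigma$, possibly periodic, such that $S_k=S(\sigma_k)$. The distinct values of the map $S$, called blocks, form a partition of $[m]$.*

The state $\sigma_k$ may store a position in a schedule, a permutation, or several earlier samples. Hence $(S_k)$ need not be a Markov chain. Overlapping batches are excluded, so the rule of [12] is covered when it selects one scenario at a time. We write $\chi_i$ for the indicator that scenario $i$ is selected, and $\pi_i=\mathbb P(i\in S_k)>0$.

The KKT set of (1.1) is

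$$\mathcal Z^*=\{(\mathbf y,\mathbf w)\in\mathcal N\times\mathcal N^\perp\mid -w_i\in\partial g_i(y_i)\text{ for all }i\}.$$

Dividing $g_i$, $\mathbf w$ and $\rho$ by $\beta$ reduces Algorithm 1 to the case $\beta=1$. We make this reduction in all proofs.

**Definition 3.** *The ratio $\rho/\beta$ is admissible for a sampling rule if $\mathbb E\operatorname{dist}((\mathbf y^k,\mathbf w^k),\mathcal Z^*)\to0$ for every problem (1.1) with $\mathcal Z^*\neq\emptyset$ and every starting point.*

We use the averages $\bar{\mathbf y}^T=T^{-1}\sum_{k=1}^T\mathbf y^k$ and $\bar{\mathbf x}^T=P\bar{\mathbf y}^T$, which differ from those of [12] only in the weight of the last iterate. By (2.1b),

$$\bar{\mathbf y}^T-\bar{\mathbf x}^T=\frac{\mathbf w^T-\mathbf w^0}{\rho T}.\tag{2.2}$$

The analysis in [12] builds on the randomized primal-dual method of Gao, Xu and Zhang [7]. Independent samples are also used in the theory of the closely related stochastic primal-dual hybrid gradient method [5, 1, 9] and in the randomized PHA of [2]. More flexible selection is possible with different iterations, such as the block-activated method of Bùi [4] and the random-walk method of [11] for smooth problems.

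The update order is known to matter for the multi-block alternating direction method of multipliers (ADMM). The cyclic version can diverge [6], whereas random permutation gives convergence in expectation on nonsingular linear systems [14]. A small problem-dependent dual step restores convergence under error bounds [10], but a uniform step need not exist [6, 15]. These works treat particular rules or give sufficient conditions. We know of no earlier necessary and sufficient condition on the sampling process for Algorithm 1.

We borrow three standard ideas. Poisson equations are used to remove Markov noise, as in stochastic approximation [3]. The instability in Section 4 is in part a parametric resonance. Finally, the Markov property of a function of a chain is detected through invariant subspaces, as in Gurvits and Ledoux [8].

## 3. Convergence analysis for Markov sampling

In this section $(S_k)$ is a Markov chain. It is irreducible by Assumption 2. Extend it one step backward, and let $\mathbb E_k$ denote expectation given $S_{-1},\dots,S_{k-1}$. The letter $C$ denotes constants that depend only on its transition matrix. For a function $f$ on the blocks, $f[i]$ is its value on the block containing $i$.

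The Poisson equation of an irreducible finite chain is solvable, up to an additive constant, whenever its right-hand side has mean zero. Hence there are functions $h_i$ and $F_{ij}$ on the blocks such that

$$h_i(S_{k-1})=\mathbb E_k\big[\chi_i(S_k)/\pi_i-1+h_i(S_k)\big],\qquad \mathbb E\,h_i(S_k)=0,\tag{3.1}$$

$$F_{ij}(S_{k-1})=(h_i-h_j)(S_{k-1})+\mathbb E_kF_{ij}(S_k),\qquad F_{ij}[i]=0.\tag{3.2}$$

Let $\tau_{ji}\ge1$ be the expected time from a selection of $j$ to the next selection of $i$. Optional stopping in (3.1) gives $h_i[j]=1/\pi_i-\tau_{ji}+h_i[i]$. Consequently the numbers $a_{ij}=1/\pi_i+h_i[i]-h_j[i]$ satisfy

$$a_{ij}+a_{ji}=\tau_{ij}+\tau_{ji}\ge2.\tag{3.3}$$

The weights $p_iP^{(s)}_{ij}$ are nonnegative and symmetric in $i,j$. We write $\sum'$ for the sum over $i,j,s$ with these weights, and suppress the stage index inside it. Thus

$$\|\mathbf y\|^2=\sum\nolimits'|y_i|^2,\qquad \langle\mathbf v,Q\mathbf y\rangle=\sum\nolimits' v_i\cdot(y_i-y_j),\qquad 2\|Q\mathbf y\|^2=\sum\nolimits'|y_i-y_j|^2.\tag{3.4}$$

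Fix $(\mathbf y^*,\mathbf w^*)\in\mathcal Z^*$. Replace $g_i(y)$ by $g_i(y_i^*+y)-g_i(y_i^*)+w_i^*\cdot y$ and translate the iterates. We may then assume that $\mathbf y^*=\mathbf w^*=0$ and $g_i\ge g_i(0)=0$.

Put $\mathbf u=\mathbf w+Q\mathbf y$ and $h\mathbf y=(h_iy_i)_i$. For a constant $\kappa$, define

$$\begin{aligned}V={}&\sum_ip_i(\kappa-h_i)g_i(y_i)+\frac1{2\rho}\|\mathbf w-\rho Q\mathbf y\|^2+\kappa\langle\mathbf w,\mathbf y\rangle+\frac\kappa2\|Q\mathbf y\|^2\\&-\langle\mathbf u-\rho Q\mathbf y,h\mathbf y\rangle+\frac12\sum\nolimits'(a_{ij}-\rho F_{ij})|y_i|^2 .\end{aligned}$$

Let $V_k$ be its value at $(\mathbf y^k,\mathbf w^k)$, with $h$ and $F$ evaluated at $S_{k-1}$. Put $\mathbf d^k=\mathbf y^{k+1}-\mathbf y^k$. The next lemma describes one iteration.

**Lemma 4.** *There are $\kappa,\rho_0>0$, depending only on the transition matrix, such that for $0<\rho\le\rho_0$ and all $k\ge0$,*

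$$\mathbb E_kV_{k+1}+\tilde g(\mathbf y^k)+\tfrac12\|Q\mathbf y^k\|^2+\mathbb E_k\|\mathbf d^k\|^2\le V_k,\tag{3.5}$$

$$V_k\ge\tfrac14\|\mathbf y^k\|^2+\tfrac1{4\rho}\|\mathbf w^k\|^2.\tag{3.6}$$

*Proof.* We omit the index $k$, mark the next value of a quantity by $+$, and write $\Delta$ for its increment. Assume that $\rho\le1$ and that $\kappa$ is large enough for $\kappa-h_i$ and $\kappa_i=\kappa-1/\pi_i-h_i[i]$ to be nonnegative.

Let $Y$ be a quantity that is known before iteration $k$ and changes only if $i\in S_k$. Then $h_i^+\Delta Y=h_i[i]\Delta Y$, so (3.1) gives

$$\mathbb E_k\Big[\frac{\chi_i(S_k)}{\pi_i}Y^++\kappa_i\Delta Y\Big]=\mathbb E_k\big[(1+h_i-h_i^+)Y+(\kappa-h_i[i])\Delta Y\big]=Y+\mathbb E_k\Delta\big[(\kappa-h_i)Y\big].\tag{3.7}$$

For $i\in S_k$, step (2.1a) yields $-(u_i+d_i)\in\partial g_i(y_i^+)$. Therefore

$$g_i(y_i^+)+(u_i+d_i)\cdot y_i^+\le0,\qquad g_i(y_i^+)-g_i(y_i)+(u_i+d_i)\cdot d_i\le0.$$

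Multiply these inequalities by $p_i/\pi_i$ and $p_i\kappa_i$, respectively, and sum over $i\in S_k$. Applying (3.7) to $Y=g_i(y_i)$ and to $Y=y_i$, we get

$$\begin{aligned}\tilde g(\mathbf y)+\langle\mathbf u,\mathbf y\rangle+\mathbb E_k\Big\{&\Delta\sum_ip_i(\kappa-h_i)g_i(y_i)+\kappa\langle\mathbf u,\mathbf d\rangle-\langle\mathbf u,\Delta(h\mathbf y)\rangle\\&+\sum_i\frac{p_i}{\pi_i}d_i\cdot y_i^++(\kappa-C)\|\mathbf d\|^2\Big\}\le0.\end{aligned}\tag{3.8}$$

Since $\mathbf w\in\mathcal N^\perp$ and $\mathbf w^+-\rho Q\mathbf y^+=\mathbf w$, we have

$$\begin{aligned}
\langle\mathbf u,\mathbf y\rangle&\ge\|Q\mathbf y\|^2+\tfrac1{2\rho}\Delta\|\mathbf w-\rho Q\mathbf y\|^2,\\
\langle\mathbf u,\mathbf d\rangle&=\Delta\big[\langle\mathbf w,\mathbf y\rangle+\tfrac12\|Q\mathbf y\|^2\big]-\tfrac12\|Q\mathbf d\|^2-\rho\|Q\mathbf y^+\|^2,\\
-\langle\mathbf u,\Delta(h\mathbf y)\rangle&=-\Delta\langle\mathbf u-\rho Q\mathbf y,h\mathbf y\rangle+\langle Q\mathbf d,h^+\mathbf y^+\rangle+\rho\langle Q\mathbf y,h\mathbf y\rangle .
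\end{aligned}$$

If $d_i\ne0$, then $h_j^+=h_j[i]$ for all $j$. Hence (3.4) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\langle Q\mathbf d,h^+\mathbf y^+\rangle+\sum_i\frac{p_i}{\pi_i}d_i\cdot y_i^+&=\sum\nolimits'a_{ij}\,d_i\cdot y_i^++\sum\nolimits'h_j[i]\,d_i\cdot(y_i^+-y_j^+)\\&\ge\tfrac12\Delta\sum\nolimits'a_{ij}|y_i|^2-C\|\mathbf d\|\big(\|\mathbf d\|+\|Q\mathbf y\|\big).\end{aligned}$$

Since $F_{ij}[i]=0$, we also have $F_{ij}^+|y_i^+|^2=F_{ij}^+|y_i|^2$. It follows from (3.2) and (3.4) that

$$\begin{aligned}\langle Q\mathbf y,h\mathbf y\rangle&=\tfrac12\sum\nolimits'h_i|y_i-y_j|^2+\tfrac12\sum\nolimits'(h_i-h_j)|y_i|^2\\&\ge-C\|Q\mathbf y\|^2-\tfrac12\mathbb E_k\Delta\sum\nolimits'F_{ij}|y_i|^2.\end{aligned}$$

Substituting these relations in (3.8) gives

$$\mathbb E_k\Delta V+\tilde g(\mathbf y)+(1-C\rho)\|Q\mathbf y\|^2+\mathbb E_k\Big[\big(\tfrac\kappa2-C\big)\|\mathbf d\|^2-C\|\mathbf d\|\|Q\mathbf y\|-\kappa\rho\|Q\mathbf y^+\|^2\Big]\le0.$$

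As $\|Q\mathbf y^+\|\le\|Q\mathbf y\|+\|\mathbf d\|$, Young's inequality proves (3.5) when $\kappa$ is first chosen large and $\rho_0$ is then chosen small.

For (3.6), we use (3.3) to write

$$\sum\nolimits'a_{ij}|y_i|^2=\tfrac12\sum\nolimits'(a_{ij}+a_{ji})|y_i|^2+\tfrac12\sum\nolimits'a_{ij}\big(|y_i|^2-|y_j|^2\big)\ge\|\mathbf y\|^2-C\|\mathbf y\|\|Q\mathbf y\|.$$

Thus

$$V\ge\tfrac1{2\rho}\|\mathbf w\|^2+\big(\tfrac12-C\rho\big)\|\mathbf y\|^2+\tfrac\kappa2\|Q\mathbf y\|^2-C\|\mathbf y\|\|Q\mathbf y\|-(\kappa+C)\|\mathbf w\|\|\mathbf y\|.$$

The same order of choices gives (3.6). □

We now return to the original variables.

**Theorem 5.** *Suppose that Assumption 2 holds and $(S_k)$ is a Markov chain. There are $\rho_0,C>0$, depending only on its transition matrix, with the following property. Let $0<\rho\le\rho_0\beta$, let $(\mathbf y^*,\mathbf w^*)\in\mathcal Z^*$, and put*

$$R_0=\tilde g(\mathbf y^0)-\tilde g(\mathbf y^*)+\langle\mathbf w^*,\mathbf y^0\rangle+\beta\|\mathbf y^0-\mathbf y^*\|^2+\rho^{-1}\|\mathbf w^0-\mathbf w^*\|^2.$$

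*Then, for all $T\ge1$,*

$$\mathbb E\|\bar{\mathbf x}^T-\bar{\mathbf y}^T\|\le\frac{C\sqrt{R_0/\rho}}T,\qquad \mathbb E|\tilde g(\bar{\mathbf y}^T)-\tilde g(\mathbf y^*)|\le\frac{C\big(R_0+\|\mathbf w^*\|\sqrt{R_0/\rho}\big)}T.\tag{3.9}$$

*Moreover, $\operatorname{dist}((\mathbf y^k,\mathbf w^k),\mathcal Z^*)\to0$ almost surely and in mean.*

*Proof.* The definition of $V$ gives $V_0\le CR_0$. By Lemma 4, $\mathbb E\|\mathbf w^T-\mathbf w^*\|^2\le C\rho R_0$, and (2.2) proves the first bound. Summing (3.5) and using convexity shows that the nonnegative quantity

$$\tilde g(\bar{\mathbf y}^T)-\tilde g(\mathbf y^*)+\langle\mathbf w^*,\bar{\mathbf y}^T-\bar{\mathbf x}^T\rangle$$

has expectation at most $CR_0/T$. The second bound follows.

Since $V_k$ is a nonnegative supermartingale, the iterates are bounded almost surely and in $L^2$. Put $r_l=\|Q\mathbf y^l\|+\|\mathbf d^l\|$. Then $\sum_l\mathbb Er_l^2<\infty$ by (3.5). Once scenario $i$ has been selected, the optimality condition at its latest selection gives

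$$\operatorname{dist}\big(-w_i^k,\partial g_i(y_i^k)\big)\le\frac{1+\rho}{\sqrt{p_i}}\sum_{l<k}r_l\,\mathbf 1\{i\notin S_{l+1}\cup\dots\cup S_{k-1}\}.$$

Given the samples up to $S_l$, the probability of the displayed event decays geometrically in $k-l$. The $L^2$ norms of the right-hand sides are therefore square summable in $k$, so the right-hand side tends to zero almost surely. Also $Q\mathbf y^k\to0$ almost surely.

Because $\partial g_i$ has a closed graph, every cluster point lies in $\mathcal Z^*$. Hence the distance tends to zero almost surely. Boundedness in $L^2$ gives convergence in mean. □

## 4. Divergence analysis for non-Markov sampling

We now suppose that $(S_k)$ is not a Markov chain. We first study quadratic problems with a flat direction, along which a small constant force produces a steady drift. We show that the drift depends on the curvature in the other directions. We then use this dependence to amplify a slow primal-dual oscillation.

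It suffices to treat singleton blocks, $S(\sigma)=\{\iota(\sigma)\}$. Indeed, each scenario in the examples below can be replaced by identical copies that divide its probability and share its bundles. Copies that start equal remain equal.

### 4.1. Quadratic test problems

Give $\Sigma$ its stationary law. Let $\Pi$ be the transition operator on $L^2(\Sigma)$, let $\Pi^*$ be its adjoint, and regard $\mathbb E$ as the projection onto the constants. By irreducibility we may define

$$Z=(I-\Pi^*+\mathbb E)^{-1}-I.$$

Then $Z1=0$ and $\mathbb EZ=0$. Furthermore,

$$X=\Pi^*(X+f)\quad\Longrightarrow\quad\mathbb Ef=0\ \text{ and }\ X=Zf+\text{constant}.\tag{4.1}$$

If $v=(I+Z)f$, then $Zf=(\Pi^*-\mathbb E)v$, and $\operatorname{Re}\langle f,(I+2Z)f\rangle=\|v\|^2-\|(\Pi^*-\mathbb E)v\|^2\ge0$. Thus

$$Z+Z^*\succeq-I.\tag{4.2}$$

These operators act coordinatewise on vector-valued functions.

Consider three stages. The second-stage bundles are $\{1,2\},\{3\},\dots,\{m\}$, and the third-stage bundles are singletons. Each stage has decision space $\mathbb C^r$, identified with $\Re^{2r}$. Complex inner products are antilinear in the first argument. Let $o$ be the first unit vector of $\mathbb C^r$, and put

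$$t=(o,o,o)/\sqrt3,\qquad \mathbf t=(t,\dots,t)\in\mathcal N,\qquad \mathbf y_\perp=\mathbf y-\langle\mathbf t,\mathbf y\rangle\mathbf t.$$

Let $H=\operatorname{diag}(H_1,\dots,H_m)$, where the complex matrices $H_i$ satisfy $H_it=0$ and $t^*H_i=0$. We call $H$ *positive* if every $H_i$ is Hermitian and is positive definite on $t^\perp$.

For positive $H$, the *test problem* has costs $g_i(y)=\frac12y^*H_iy$. Its KKT set is $\mathbb C\mathbf t\times\{0\}$, and $G=Q+H$ is positive semidefinite with kernel $\mathbb C\mathbf t$. With $J_i=(I+H_i)^{-1}$, a selected scenario moves by $d_i=-J_i(G\mathbf y+\mathbf w)_i$.

Let $\mathcal D$ be the space of policy-valued functions $\mathbf d$ on $\Sigma$ such that $\mathbf d(\sigma)$ vanishes outside scenario $\iota(\sigma)$ and $\mathbb E\mathbf d\in\mathbb C\mathbf t$. On $\mathcal D$ define

$$\ell(\mathbf d)=\langle\mathbf t,\mathbb E\mathbf d\rangle,\qquad \mathcal B(\tilde{\mathbf d},\mathbf d)=\mathbb E\big\langle\tilde{\mathbf d},\,[I+H+ZG+\rho Z(I+Z)Q]\,\mathbf d\big\rangle .$$

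This definition makes sense for all the above $H$, and also for $\rho=0$. If $\mathcal B$ is nondegenerate, let $\mathbf d^\circ\in\mathcal D$ solve $\mathcal B(\tilde{\mathbf d},\mathbf d^\circ)=\overline{\ell(\tilde{\mathbf d})}$ for all $\tilde{\mathbf d}\in\mathcal D$. We define the *mobility*

$$\mu(H,\rho)=\ell(\mathbf d^\circ).$$

It is a rational function of $H$ and $\rho$. Suppose that $\rho=0$ and that $H$ is positive or zero. Then (4.2) gives $\operatorname{Re}\mathcal B(\mathbf d,\mathbf d)\ge\frac12\mathbb E\|\mathbf d\|^2$. In that case $\mathcal B$ is nondegenerate and $\operatorname{Re}\mu>0$.

The first lemma identifies $\mu$ as the steady drift per unit force.

**Lemma 6.** *Let $H$ be positive, let $\mathcal B$ be nondegenerate, and let $\mathbf f$ be a constant vector. Let $\mathbf y,\mathbf w,\mathbf d$ be functions on $\Sigma$ such that $\mathbf w(\sigma)\in\mathcal N^\perp$, $\mathbf d(\sigma)$ vanishes outside scenario $\iota(\sigma)$, and*

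$$d_\iota=-J_\iota(G\mathbf y+\mathbf w-\mathbf f)_\iota,\qquad \mathbf y=\Pi^*(\mathbf y+\mathbf d)_\perp,\qquad \mathbf w=\Pi^*\big(\mathbf w+\rho Q(\mathbf y+\mathbf d)\big).\tag{4.3}$$

*Then $\mathbb E\langle\mathbf t,\mathbf d\rangle=\mu(H,\rho)\langle\mathbf t,\mathbf f\rangle$.*

*Proof.* By (4.1), we have $\mathbf d\in\mathcal D$ and

$$\mathbf y=Z\mathbf d_\perp+\mathbf y_0,\qquad \mathbf w=\rho Z(I+Z)Q\mathbf d+\mathbf w_0,$$

with constants $\mathbf y_0$ and $\mathbf w_0\in\mathcal N^\perp$. Multiply the first equation of (4.3) by $I+H_\iota$ and test it against $\tilde{\mathbf d}\in\mathcal D$. The constant $G\mathbf y_0+\mathbf w_0$ is orthogonal to $\mathbf t$ and drops out. We obtain $\mathcal B(\tilde{\mathbf d},\mathbf d)=\overline{\ell(\tilde{\mathbf d})}\langle\mathbf t,\mathbf f\rangle$, so $\mathbf d=\langle\mathbf t,\mathbf f\rangle\mathbf d^\circ$. □

Given a positive $H$ and a Hermitian matrix $D$ with $Dt=0$, let $H(\lambda)$ be obtained by replacing $J_1$ with $J_1+\lambda D$. It is positive for small real $\lambda$. The next lemma is the only place where the failure of the Markov property is used.

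**Lemma 7.** *There are a numbering of the scenarios, probabilities $p_i>0$, a dimension $r$, a positive $H$ and a matrix $D$ as above such that*

$$\frac{d}{d\lambda}\mu(H(\lambda),0)\Big|_{\lambda=0}\ne0.$$

*Proof.* Suppose that the derivative vanishes for all choices. We show that $(S_k)$ is then a Markov chain.

The function $\mu(\cdot,0)$ is holomorphic and nonzero on a ball around $H=0$. By assumption, its derivative with respect to $H_1$ vanishes at positive $H$ in all Hermitian directions, and hence in all complex directions. The positive $H$ form an open subset of the Hermitian ones, and a holomorphic function that vanishes on such a subset vanishes identically. Therefore $\mu(H,0)$ is independent of $H_1$ on the ball, *even for non-Hermitian $H$*.

*Step 1: a formula for $1/\mu$.* Let $\mathcal V\subseteq L^2(\Sigma)$ be the space of functions of $\iota$, let $\mathcal U=\mathcal V^\perp$, and let $\Gamma$ be the projection onto $\mathcal U$. It commutes with multiplication by each $\chi_i$. For an operator $X$, write $\hat X=\Gamma X|_{\mathcal U}$. Put

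$$e_i=\frac{\chi_i}{\pi_i},\quad e=\sum_ie_i,\quad L_0=I+\sum_i\chi_iZ\chi_i,\quad L_s=I+\sum_{i,j}Q^{(s)}_{ij}\chi_iZ\chi_j\quad(s=1,2,3).$$

In particular,

$$L_1=L_0-Z\sum_jp_j\chi_j,\qquad L_3=I.\tag{4.4}$$

Let $L$ act as $L_s$ on the coordinates of stage $s$. Identify $\mathbf d\in\mathcal D$ with its selected component $d=d_\iota$. Then $\mathcal D=\mathbb C\,et\oplus(\mathcal U\otimes\mathbb C^{3r})$, and for $\rho=0$,

$$\mathcal B(\tilde d,d)=\mathbb E\big[p_\iota\,\tilde d^*(L+H_\iota L_0)d\big].$$

The operator $\hat L_0$ is invertible by (4.2). The operators $\hat L_1,\hat L_2,\hat L_3$ are invertible by the coercivity of $\mathcal B$ at $H=0$. Write $d^\circ=\mu(et+d')$ with $d'\in\mathcal U\otimes\mathbb C^{3r}$. Testing first against $\mathcal U\otimes\mathbb C^{3r}$ and then against $et$ gives

$$\frac1{\mu(H,0)}=\mathbb E\big[p_\iota e\,t^*L(et)\big]-\mathbb E\Big[p_\iota e\,t^*L\big(\hat L+H_\iota\hat L_0\big)^{-1}\Gamma L(et)\Big].\tag{4.5}$$

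*Step 2: Taylor coefficients.* Choose $j_0,\dots,j_{r-1}\in[m]$ and $s_1,\dots,s_{r-1}\in\{1,3\}$. Put $v_0=(0,o,-o)$ and $v_r=(o,0,-o)$. For $1\le l<r$, let $v_l$ be the $(l+1)$st unit vector of stage $s_l$. All these vectors are orthogonal to $t$. For small scalars $z_l$, take

$$H_i=\sum_{l:\,j_l=i}z_l\,v_{l+1}v_l^* .$$

Expand the inverse in (4.5) in a Neumann series and consider the coefficient of $z_0\cdots z_{r-1}$. The vector $\Gamma L(et)$ involves only the first coordinate of each stage, and $\hat L$ does not mix coordinates. The factors $v_{l+1}v_l^*$ must therefore be applied in the order $l=0,1,\dots,r-1$. The third-stage parts of $v_0$ and $v_r$ contribute nothing, because $\Gamma e=0$ and $p_\iota e\perp\mathcal U$. Up to a nonzero factor, the coefficient is

$$\mathbb E\big[p_\iota e\,L_1\hat L_1^{-1}K_{r-1}\cdots K_1\,\chi_{j_0}\hat L_0\hat L_2^{-1}\Gamma L_2e\big],\qquad K_l=\chi_{j_l}\hat L_0\hat L_{s_l}^{-1}.\tag{4.6}$$

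It vanishes whenever some $j_l$ equals $1$, since $\mu$ is then independent of $z_l$.

Let $\mathcal A$ be the unital algebra on $\mathcal U$ generated by the operators $\chi_j\hat L_0\hat L_s^{-1}$ with $j\in[m]$ and $s\in\{1,3\}$. A finite-dimensional operator algebra contains the inverses of its invertible elements. Taking $s=3$ shows that $\mathcal A$ contains $\hat L_0^{\pm1}$ and every $\chi_j$. Taking $s=1$ and using (4.4) shows that it contains $\hat L_1$ and $\hat Z$. Hence $\mathcal A$ is the algebra generated by $\hat Z$ and the $\chi_j$. In particular, it contains $\hat L_2$ and does not depend on $p$ or on the numbering.

The products $K_{r-1}\cdots K_1$ of arbitrary length that contain the factor $\chi_1\hat L_0$ span the two-sided ideal generated by $\chi_1$. For every $X\in\mathcal A$, this ideal contains $\hat L_1X\chi_1\hat L_2\hat L_0^{-1}$. Summing (4.6) over $j_0$, we obtain

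$$\mathbb E\big[p_\iota e\,L_1X\chi_1\Gamma L_2e\big]=0,\qquad\text{where}\quad\chi_1\Gamma L_2e=\frac{p_2}{p_1+p_2}\,\Gamma\chi_1Z(e_1-e_2).\tag{4.7}$$

*Step 3: invariant subspaces.* Define

$$\mathcal W=\operatorname{span}\{X\Gamma\chi_iZ(e_i-e_l)\mid X\in\mathcal A,\ i,l\in[m]\}\subseteq\mathcal U.$$

Equation (4.7) holds for every numbering and every $p$. Hence, for $u\in\chi_j\mathcal W$,

$$0=\mathbb E[p_\iota e\,L_1u]=p_j\sum_ip_i\,\mathbb E[(e_j-e_i)Zu]$$

for all positive probability vectors $p$. It follows that $\mathbb E[e_iZu]$ is independent of $i$. Since $\sum_i\pi_ie_i=1$ and $\mathbb EZu=0$, its value is zero. Thus $Zu\in\mathcal U$, and so $Zu=\hat Zu\in\mathcal W$. We have proved that $Z\mathcal W\subseteq\mathcal W$.

Next, $Z1=0$ gives

$$\Gamma\chi_iZe_i=\sum_l\pi_l\,\Gamma\chi_iZ(e_i-e_l)\in\mathcal W.$$

Therefore $\Gamma\chi_iZe_l\in\mathcal W$ for all $i,l$, and $Z\mathcal V\subseteq\mathcal V\oplus\mathcal W$. Since $\Pi^*=I+\mathbb E-(I+Z)^{-1}$, both $\mathcal W$ and $\mathcal V\oplus\mathcal W$ are invariant under $\Pi^*$. They are also invariant under the $\chi_i$.

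Finally, fix $i_0,i_1,\dots\in[m]$, and put $f_0=\chi_{i_0}$ and $f_{k+1}=\chi_{i_{k+1}}\Pi^*f_k$. Then $\mathbb Ef_k$ is the probability that the first $k+1$ selected scenarios are $i_0,\dots,i_k$. Each $f_k$ lies in $\mathcal V\oplus\mathcal W$ and is supported on $\{\iota=i_k\}$, so $f_k-(\mathbb Ef_k)e_{i_k}\in\mathcal W$. Elements of $\mathcal W$ have mean zero. Consequently

$$\mathbb Ef_{k+1}=(\mathbb Ef_k)\,\mathbb E\big[\chi_{i_{k+1}}\Pi^*e_{i_k}\big].$$

This is the Markov property, a contradiction. □

We call the test problem *stable* at $\rho$ if $\mathbb E(\|\mathbf y^k_\perp\|+\|\mathbf w^k\|)\to0$ from every starting point. The iteration of $(\mathbf y_\perp,\mathbf w)$ is linear. Hence stability is equivalent to the existence of $n_0$ such that the product of the first $n_0$ iteration matrices has expected norm less than $1/4$, given any $\sigma_0$. In particular, stability persists under small changes of $H$.

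**Lemma 8.** *For each positive $H$, the test problem is stable at all sufficiently small $\rho>0$.*

*Proof.* Invert $G$ on $\mathbf t^\perp$, and put $\mathbf v=\mathbf y_\perp+G^{-1}\mathbf w$ and $|\mathbf v|_G^2=\langle\mathbf v,G\mathbf v\rangle$. A primal step has $d_i=-J_i(G\mathbf v)_i$. It decreases $|\mathbf v|_G^2$ by

$$2\langle\mathbf d,(I+H)\mathbf d\rangle-\langle\mathbf d,G\mathbf d\rangle\ge\|\mathbf d\|^2.$$

Hence any product of primal steps that includes every scenario is a strict contraction. Choose $n_0$ so that, from any state, all scenarios are selected within $n_0$ steps with positive probability.

The dual step is $\mathbf w^+=(I-\rho QG^{-1})\mathbf w+O(\rho|\mathbf v|_G)$, and $QG^{-1}$ is positive definite on $\mathcal N^\perp$. This step changes $\mathbf v$ by $O(\rho(|\mathbf v|_G+\|\mathbf w\|))$. For small $\rho$, the values $\mathbf v',\mathbf w'$ after $n_0$ iterations therefore satisfy

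$$\mathbb E|\mathbf v'|_G\le(1-c)|\mathbf v|_G+C\rho\|\mathbf w\|,\qquad \|\mathbf w'\|\le(1-c\rho)\|\mathbf w\|+C\rho|\mathbf v|_G,$$

with $c,C>0$ independent of $\rho$ and of the initial state. Thus $\|\mathbf w\|+\frac c{2C}|\mathbf v|_G$ contracts in expectation when $\rho$ is small. □

### 4.2. The divergent problem

Fix the data of Lemma 7 and write $\mu(\lambda)=\mu(H(\lambda),\rho)$. At $\lambda=0$, the determinant of $\mathcal B$, the mobility and its $\lambda$-derivative are rational in $\rho$ and nonzero at $\rho=0$. Hence all three are nonzero outside a finite set $\mathcal R$.

Fix a positive $\rho\notin\mathcal R$ at which the test problem is stable. Add one complex coordinate to the second stage. Write a point of the enlarged decision space as $(At+R,B)$, where $A,B\in\mathbb C$ and $R\perp t$. Put

$$\alpha=(1,-p_1/p_2,0,\dots,0),\qquad \bar\alpha=\sum_ip_i\alpha_i^2.$$

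For small $\gamma\ge0$ and $\epsilon>0$, let $\delta=\epsilon^{2/3}$ and define

$$\psi_i=\frac{1-\delta^2}2|A|^2+\epsilon\alpha_i\operatorname{Re}(\bar AB)+\frac{\delta^2}2|B|^2+\frac12R^*J_iR+\mathbf 1_{\{i=1\}}\,\gamma\delta^2\,\Phi(A,B,R/\delta),\tag{4.8}$$

where

$$\Phi(A,B,R)=\frac{\operatorname{Re}(\bar AB)\,R^*DR}{|A|^2+|B|^2+|R|^2},\qquad \Phi(0)=0.$$

The function $\Phi$ is homogeneous of degree two and smooth away from the origin. It is therefore $C^1$, with bounded Hessian away from the origin.

Let $\Lambda=\operatorname{diag}(\delta,\delta,I)$. For small $\epsilon$, the Hessian of the quadratic part of (4.8) lies between $c\Lambda^2$ and $I-c\Lambda^2$, with $c>0$ independent of $\epsilon$. This uses $\epsilon^2=o(\delta^2)$ and $0\prec J_i\prec I$ on $t^\perp$. The last term has Hessian $\gamma\Lambda(\nabla^2\Phi)\Lambda$. For $\gamma$ below a threshold independent of $\epsilon$, we thus have

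$$\tfrac c2\delta^2I\preceq\nabla^2\psi_i\preceq\big(1-\tfrac c2\delta^2\big)I$$

away from the origin. Let $\psi_i^\star$ denote the convex conjugate, and set

$$g_i=\psi_i^\star-\tfrac12|\cdot|^2.\tag{4.9}$$

These costs are strongly convex with Lipschitz gradients, and the proximal map of $g_i$ is $\nabla\psi_i$. The only KKT point is the origin, and Algorithm 1 is positively homogeneous.

Until the end of Lemma 9, $\mathbf y$ and $\mathbf w$ refer to the old coordinates. The new primal coordinates are $b=(b_1,\dots,b_m)$, and their multipliers have the form $-\omega\alpha$ with $\omega\in\mathbb C$. Define the slow and fast variables

$$\zeta=(a,\omega)\ \text{ with }\ a=\langle\mathbf t,\mathbf y\rangle,\qquad\qquad \phi=(\mathbf y_\perp,\mathbf w,b).$$

Put $\lambda(\zeta)=2\gamma\operatorname{Re}(\bar a\omega)/|\zeta|^2$ and $\lambda(0)=0$. We compare the slow variables with the differential equation

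$$\dot a=\bar\alpha\,\mu(\lambda(\zeta))\,\omega,\qquad \dot\omega=-\rho a.\tag{4.10}$$

Its right-hand side is positively homogeneous and globally Lipschitz.

**Lemma 9.** *Fix a sufficiently small $\gamma\ge0$ and any $\Theta>0$, and put $k_0=\lfloor\Theta/\epsilon\rfloor$. Suppose that $|\zeta^0|=1$ and $|\phi^0|\le\delta$. Let $\zeta(\cdot)$ solve (4.10) from $\zeta^0$. Then, as $\epsilon\to0$,*

$$\max_{k\le k_0}|\zeta^k-\zeta(\epsilon k)|+|\phi^{k_0}|/\delta\to0$$

*in probability, uniformly in $\zeta^0$, $\phi^0$ and $\sigma_0$.*

*Proof.* *Step 1: one iteration.* When $i$ is selected, the argument of $\nabla\psi_i$ has coordinates $(A,B,R)=(a,\alpha_i\omega,0)+O(|\phi|)$. The gradient of the last term of (4.8) with respect to $(A,B)$ is $O(\delta^2|(A,B)|)$. Its gradient with respect to $R$ is

$$\frac{2\gamma\operatorname{Re}(\bar AB)}{W}\Big(DR-\frac{R^*DR}{\delta^2W}R\Big),\qquad W=|A|^2+|B|^2+\delta^{-2}|R|^2.$$

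Consequently, with $\lambda=\lambda(\zeta)$,

$$y_i^+=\big(J_i+\mathbf 1_{\{i=1\}}\lambda D\big)(P\mathbf y-\mathbf w)_i+\epsilon\alpha_i^2\omega t+O(\varrho),\qquad b_i^+=\epsilon\alpha_ia+O(\varrho),$$

where

$$\varrho=\delta^2|\zeta|+\epsilon|\phi|+\gamma|\phi|\min\{1,|\phi|/(\delta|\zeta|)\}.$$

The implied constants do not depend on $\gamma$ or $\epsilon$. The multipliers satisfy $\mathbf w^+=\mathbf w+\rho Q\mathbf y^+$ and $\omega^+=\omega-\rho\sum_jp_j\alpha_jb_j^+/\bar\alpha$. We abbreviate these relations as

$$\phi^+=M_1\phi+\epsilon M_2\zeta+O(\varrho),\qquad \zeta^+=\zeta+M_3\phi+\epsilon M_4\zeta+O(\varrho).\tag{4.11}$$

The matrices $M_l=M_l(\sigma,\lambda)$ are affine in $\lambda$. At $\lambda=0$, the matrix $M_1$ performs an iteration of the test problem and sets the selected component of $b$ to zero.

*Step 2: moment bounds.* By stability, there is $n_0$ such that a product of $n_0$ consecutive matrices $M_1(\sigma_k,0)$ has conditional expected norm below $1/4$. The product takes finitely many values. Its conditional $L^q$ norm is therefore below $1/3$ for some $q\in(1,2]$. For small $\gamma$ and $\epsilon$, (4.11) gives

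$$\|\phi^{k+n_0}\|_{L^q}\le\tfrac12\|\phi^k\|_{L^q}+C\epsilon\|\zeta^k\|_{L^q},\qquad \|\zeta^{k+n_0}\|_{L^q}\le(1+C\epsilon)\|\zeta^k\|_{L^q}+C\|\phi^k\|_{L^q}.$$

Thus $\|\zeta\|_{L^q}+2C\|\phi\|_{L^q}$ grows by at most a factor $1+O(\epsilon)$ in $n_0$ steps. From now on, constants may depend on $\Theta$. For $k\le k_0$ we obtain

$$\|\phi^k\|_{L^q}\le C\big(\epsilon+2^{-k/n_0}\delta\big),\qquad \sum_{k\le k_0}\mathbb E|\phi^k|^q\le C\big(\epsilon^{q-1}+\delta^q\big).\tag{4.12}$$

This proves the assertion about $\phi^{k_0}$.

*Step 3: the mean drift.* For fixed $|\lambda|\le\gamma$, products of the matrices $M_1(\sigma_k,\lambda)$ decay exponentially in mean. Hence the equation

$$X=M_3+(\Pi X)M_1$$

has a unique solution $X(\sigma,\lambda)$, which is smooth in $\lambda$. Put $\bar M=\mathbb E[M_4+(\Pi X)M_2]$. Let $Y$ be the mean-zero solution of

$$Y-\Pi Y=M_4+(\Pi X)M_2-\bar M.$$

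To identify $\bar M$, fix $\zeta$ and let $\bar\phi$ be the solution of $\bar\phi=\Pi^*(M_1\bar\phi+M_2\zeta)$. It exists and is unique by the same exponential decay. We have

$$\mathbb E[X\bar\phi]=\mathbb E[(\Pi X)(M_1\bar\phi+M_2\zeta)]=\mathbb E[(X-M_3)\bar\phi]+\mathbb E[(\Pi X)M_2\zeta].$$

Therefore $\bar M\zeta=\mathbb E[M_3\bar\phi+M_4\zeta]$.

The $b$-component of $\bar\phi$ is the constant $a\alpha$. Its other components satisfy (4.3) for $H(\lambda)$, with $f_i=\alpha_i^2\omega t$. By Lemma 6,

$$\bar M\zeta=(\bar\alpha\mu(\lambda)\omega,\,-\rho a),$$

which is the right-hand side of (4.10) when $\lambda=\lambda(\zeta)$.

*Step 4: comparison.* Choose a compact annulus in $\mathbb C^2\setminus\{0\}$ whose interior contains all solutions of (4.10) from the unit sphere up to time $\Theta$. Stop the process at time $k_0$ or when $\zeta^k$ leaves this annulus, whichever comes first. Put $\lambda_k=\lambda(\zeta^k)$ and

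$$\hat\zeta^k=\zeta^k+X(\sigma_k,\lambda_k)\phi^k+\epsilon Y(\sigma_k,\lambda_k)\zeta^k.$$

Before stopping, $|\lambda_{k+1}-\lambda_k|\le C\min\{1,|\phi^k|+\epsilon\}$. The equations for $X$ and $Y$, together with (4.11), give

$$\hat\zeta^{k+1}-\hat\zeta^k=\epsilon\bar M(\lambda_k)\zeta^k+\xi_{k+1}+O\big(\delta^2+\epsilon|\phi^k|+\delta^{1-q}|\phi^k|^q\big),$$

where

$$\xi_{k+1}=\big[X(\sigma_{k+1},\lambda_k)-\Pi X(\sigma_k,\lambda_k)\big]\phi^{k+1}+\epsilon\big[Y(\sigma_{k+1},\lambda_k)-\Pi Y(\sigma_k,\lambda_k)\big]\zeta^k.$$

The $\xi_{k+1}$ are martingale differences, since $\phi^{k+1}$ is determined by $\sigma_0,\dots,\sigma_k$. They satisfy $|\xi_{k+1}|\le C(|\phi^k|+\epsilon)$.

By (4.12), the expected sum of the remainders is $O(\delta^2/\epsilon+(\epsilon/\delta)^{q-1}+\delta)$, which tends to zero. Since $1<q\le2$, Burkholder's inequality bounds the $q$th moment of the maximal stopped martingale sum by

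$$C\sum_{k<k_0}\mathbb E(|\phi^k|+\epsilon)^q\to0.$$

Also, $\max_k|\hat\zeta^k-\zeta^k|\to0$ in probability up to the stopping time, by (4.12). Gronwall's inequality now gives uniform approximation up to and including that time. The probability of leaving the annulus therefore tends to zero, and the lemma follows. □

We can now prove the main result.

**Theorem 10.** *Suppose that Assumption 2 holds and $(S_k)$ is not a Markov chain.*

*(i) For every sufficiently small ratio $\rho/\beta>0$, there is $c>0$ with the following property. For each $\eta\in(0,1/2)$ there are a three-stage problem, a starting point and an integer $k_0$ such that, for every value of $\sigma_0$,*

$$\mathbb P\Big(\max_{k\le lk_0}\|\mathbf w^k\|\ge c\beta\,2^l\ \Big|\ \sigma_0\Big)\ge(1-\eta)^l,\qquad l=1,2,\dots.\tag{4.13}$$

*The costs are strongly convex with Lipschitz gradients, $\mathcal Z^*=\{(0,0)\}$, $\mathbf x^0=\mathbf y^0$ has norm one, and $\mathbf w^0=0$. In particular,*

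$$\limsup_{T\to\infty}\big(\mathbb E\|\bar{\mathbf x}^T-\bar{\mathbf y}^T\|\big)^{1/T}>1,\qquad \limsup_{T\to\infty}\big(\mathbb E|\tilde g(\bar{\mathbf y}^T)-\tilde g(0)|\big)^{1/T}>1.\tag{4.14}$$

*(ii) At most finitely many ratios $\rho/\beta\in(0,\infty)$ are admissible.*

*Proof.* Let $\rho\notin\mathcal R$ be a step at which the test problem is stable. We first choose the parameters so that (4.10) has an expanding cone. There are two cases.

*Case 1: $\mu(\lambda)\notin(0,\infty)$ for arbitrarily small real $\lambda$.* Replace $H$ by such an $H(\lambda)$, close enough that stability and nondegeneracy persist and the mobility $\mu$ is nonzero. Take $\gamma=0$. Equation (4.10) is then linear, with eigenvalues $\pm\nu$, where $\nu^2=-\bar\alpha\mu\rho$ and $\operatorname{Re}\nu>0$. The coordinates $\zeta_\pm=a\mp\nu\omega/\rho$ satisfy $\dot\zeta_\pm=\pm\nu\zeta_\pm$. Put $\mathcal K=\{|\zeta_-|\le|\zeta_+|\}$.

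*Case 2: $\mu(\lambda)>0$ for all small real $\lambda$.* Replacing $D$ by $-D$ if necessary, we have $\mu'(0)>0$. Take $\gamma>0$ small enough that $\mu$ is positive and strictly increasing on $[-\gamma,\gamma]$. Put $\mathcal E=\rho|a|^2+\bar\alpha\mu(0)|\omega|^2$. Along (4.10),

$$\dot{\mathcal E}=2\rho\bar\alpha\big[\mu(\lambda(\zeta))-\mu(0)\big]\operatorname{Re}(\bar a\omega)\ge0,\qquad \frac d{d\tau}(\bar a\omega)=\bar\alpha\mu(\lambda(\zeta))|\omega|^2-\rho|a|^2 .$$

In particular, $\operatorname{Im}(\bar a\omega)$ is constant. If $\mathcal E$ is constant on an interval, then $\operatorname{Re}(\bar a\omega)=0$ there. The second identity then gives $\rho|a|^2=\bar\alpha\mu(0)|\omega|^2$, so $\mathcal E=2\sqrt{\rho\bar\alpha\mu(0)}\,|\operatorname{Im}(\bar a\omega)|$. It follows that the cone

$$\mathcal K=\big\{\mathcal E\ge4\sqrt{\rho\bar\alpha\mu(0)}\,|\operatorname{Im}(\bar a\omega)|\big\}$$

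is invariant and that $\mathcal E$ increases strictly along its nonzero trajectories. By compactness and homogeneity, $\mathcal E$ grows on $\mathcal K$ by at least a fixed factor greater than one per unit time.

In both cases $\mathcal K$ is a closed cone containing $(1,0)$. For some $\Theta$, the time-$\Theta$ flow maps every unit vector of $\mathcal K$ to an interior point of $\mathcal K$ with norm at least $3$. Moreover, $\omega\equiv0$ forces $a\equiv0$. Hence there is $c_1>0$ such that $\max_{[0,\Theta]}|\omega|\ge2c_1$ on every trajectory from the unit sphere.

Take the costs (4.9), with $\epsilon$ small. Call a state *good* if $\zeta\in\mathcal K\setminus\{0\}$ and $|\phi|\le\delta|\zeta|$. By Lemma 9 and homogeneity, from any good state and any state of the chain, the following hold together with probability at least $1-\eta$:

- after $k_0$ steps the state is good and $|\zeta|$ has at least doubled;
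- during these steps, $|\omega|$ reaches $c_1$ times the initial value of $|\zeta|$.

Start from $\zeta^0=(1,0)$ and $\phi^0=0$. This is a nonanticipative policy of norm one with zero multiplier. The full multiplier always has norm at least $\sqrt{\bar\alpha}\,|\omega|$. The Markov property of $(\sigma_k)$ now gives (4.13).

It follows that $\sum_{k\le lk_0}\mathbb E\|\mathbf w^k\|\ge c\,(2-2\eta)^l$. With (2.2), this proves the first part of (4.14). The second part follows from strong convexity and $\|\bar{\mathbf y}^T\|\ge\|\bar{\mathbf y}^T-\bar{\mathbf x}^T\|$.

By Lemma 8 and the finiteness of $\mathcal R$, the argument applies to all sufficiently small $\rho$. This proves (i).

For (ii), take any positive $\rho\notin\mathcal R$. If the test problem is stable, the example above shows that $\rho$ is not admissible. Otherwise the test problem itself shows this. □

Theorems 5 and 10 together give the classification.

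**Corollary 11.** *Under Assumption 2, the set of admissible ratios contains an interval $(0,\rho_0]$ if $(S_k)$ is a Markov chain, and is finite otherwise.*

The criterion is easy to check for common rules.

- Independent sampling of blocks with any positive probabilities, irreducible random walks on the blocks, and fixed cyclic orders are Markov chains.
- A periodic schedule is a Markov chain only if each block has a unique successor, that is, only if it is cyclic. The sweep $1,2,3,2,1,2,3,2,\dots$ therefore fails. For periodic schedules, the event in (4.13) holds surely.
- Random reshuffling of two or more blocks fails, because it can select a block twice in a row but never three times.
- With at least four blocks, uniform sampling that avoids the last block is Markov. Uniform sampling that avoids the last two blocks is not.

## 5. Concluding remarks

The independent uniform sampling of [12] can be replaced by any irreducible Markov chain on a partition of the scenarios. The ergodic $O(1/T)$ rate survives, with a sufficiently small dual step that does not depend on the problem. Among finite-state block rules, no further extension is possible. For any other such rule, the drift along a flat direction depends on the transverse curvature, and this produces divergence for all sufficiently small dual steps.

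The results have some limits. The divergent problem depends on the rule and on the step, and its scenario tree need not have the product form used in [12]. Its growth is proved in expectation and in the sense of (4.13), not almost surely. We have not computed the threshold $\rho_0$ or the exceptional set $\mathcal R$, so Corollary 11 does not decide a prescribed value such as $\rho=\theta\beta$. It also remains open whether two-stage problems always suffice in Theorem 10, and what the criterion becomes when sampled batches may overlap.
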